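\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ibb}{\mathbb{I}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\opt}{\mathrm{opt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Price of the Output Dimension for SGD in Vector-valued Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized predictors with $c$ outputs are usually trained by stochastic gradient descent (SGD). For losses that are Lipschitz in the infinity norm, Wu, Ledent, Lei and Kloft showed that $T\ge n$ steps on $n$ examples give excess regularized risk $\mathrm{polylog}(nc)/n$. The exact minimizer needs no dependency on $c$. We show that SGD does, and we determine how much. After $k=T/n$ passes, the worst-case expected excess risk is of order
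\[
\frac1T\min\big\{e^k\log n,\ \log n+\sqrt{k\log c}+k\big\}
\]
for $n^2\le c\le\exp(n^{0.99})$, up to a factor $\sqrt{\log n}$ in the last term only. Thus $c$ has no effect during a constant number of passes. Overfitting then grows exponentially with the number of passes, and later decays. For $\log^3n\le\log c\le n$, the risk at the worst stopping time is $\Theta\big(n^{-1}\sqrt{\log c/\log\log c}\big)$. With suitable tie-breaking, a lower bound of this order already holds for the subset loss of multi-label classification, even for averaged iterates and for $c$ much smaller than $n$.
\end{abstract}

\section{Introduction}

Multi-class classification (MCC) and multi-label classification (MLC) both learn one score per class. When the number $c$ of classes is very large, a generalization bound is useful only if it grows slowly with $c$. It should also apply to the model that is actually computed, which is typically an iterate of SGD on a regularized objective.

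\citet{wu2021} gave such a bound. For convex losses that are Lipschitz with respect to (w.r.t.) the infinity norm, they proved that SGD with Frobenius regularization has excess regularized risk $\widetilde O(1/\min\{n,T\})$. Their tables list the rate as $\log^3(nc)/n$. They concluded that SGD may be stopped after a constant number of passes.

Three questions remain. First, the proof uses uniform convergence, which does not reveal whether the \emph{algorithm} suffers from large $c$. Exact regularized risk minimization (RRM) does not, since stability bounds its expected excess risk by $O(1/n)$. Second, the bound is the same for all $T\ge n$, so it does not describe the effect of further passes. Third, the known overfitting examples for SGD with replacement use Euclidean Lipschitz continuity, and they start to act only after $n\log n$ steps, when every example has been seen \citep{vansover2025}.

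We address these questions as follows.

1. We construct problems on which SGD, for every choice of subgradients, has excess risk at least of order $T^{-1}\min\{e^k\log n,\sqrt{k\log c}\}$ after $k$ passes. The dependency on $c$ in the bound of \citet{wu2021} therefore cannot be removed. The construction works while part of the sample is still unseen.

2. We prove upper bounds that match both expressions in this minimum. They locate the worst stopping time and show that it costs a factor $\sqrt{\log c/\log\log c}$.

3. We show that the effect occurs for the subset loss, one of the MLC losses studied by \citet{wu2021}, if ties among labels are broken unfavorably.

\section{Related Work}

Bounds logarithmic in $c$ under infinity-norm Lipschitz continuity were obtained by \citet{lei2019} and turned into fast rates by \citet{wu2021}. \citet{mustafa2021} gave $O(1/\sqrt n)$ bounds in expectation that are free of the number of labels, using about $n^2$ steps in the case of SGD. Under Euclidean Lipschitz continuity, \citet{schliserman2024} showed that empirical risk minimization can need a sample size nearly linear in $c$.

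For strongly convex objectives, stability gives the rate $O(1/n)$ for the exact minimizer \citep{bousquet2002,shalev2010}. An approximate minimizer pays in addition its distance to the exact one, which for SGD yields $O(1/n+1/\sqrt T)$. See \citet{klochkov2021} and \citet{nguyen2026} for high-probability versions, and \citet{burla2026} for failures of approximate minimizers in Euclidean geometry.

Lower bounds for gradient methods combine a loss that has bad empirical minimizers \citep{shalev2010,feldman2016} with a nonsmooth term that steers the iterates towards one of them \citep{amir2021,livni2024}. We follow this plan. The closest results concern SGD with replacement, with a constant step size $\eta$ and no regularizer. \citet{koren2022} proved that a weighted average of the iterates is optimal at $T=n$. \citet{vansover2025} proved a lower bound of order $\min\{\eta\sqrt T+1/(\eta T),1\}$ that applies from $T=2n\log n$ onwards. Our results describe the regularized algorithm in the range between these two values of $T$ as well as beyond it, and they quantify the role of $c$. The factor $\log T$ in the optimization error of the last iterate is due to \citet{shamir2013} and \citet{harvey2019}. From the latter we borrow the idea of accumulating error over geometrically shrinking time windows.

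\section{Problem Formulation and Results}

\subsection{Problem formulation}

We use the setting of Theorem 3 in \citet{wu2021}. The sample $S=(z_1,\ldots,z_n)$ is drawn independently from a distribution $\rho$ of pairs $z=(x,y)$, and $Z\sim\rho$ denotes a fresh example. A feature map $\phi$ takes values in a separable Hilbert space $\hcal$. A model $\bw=(\bw_1,\ldots,\bw_c)\in\hcal^c$ has scores $h^{\bw}(x)=(\langle\bw_j,\phi(x)\rangle)_{j\in[c]}$ and Frobenius norm $\|\bw\|$. Its loss is $\ell(\bw;z)=\psi(h^{\bw}(x),y)$.

\begin{assumption}\label{ass}
Each $\psi(\cdot,y):\rbb^c\to\rbb_+$ is convex and $L$-Lipschitz w.r.t.\ $\|\cdot\|_\infty$. Moreover, $\|\phi(x)\|\le\kappa$ for all $x$, and $\ebb\,\ell(0;Z)<\infty$.
\end{assumption}

For $\sigma>0$, let $\bw^*$ and $\bw_S$ minimize, respectively,
\[
F(\bw)=\ebb_Z\ell(\bw;Z)+\frac\sigma2\|\bw\|^2,\qquad
F_S(\bw)=\frac1n\sum_{i=1}^n\ell(\bw;z_i)+\frac\sigma2\|\bw\|^2 .
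\]
SGD starts at $\bw^{(0)}=0$, draws $i_1,i_2,\ldots$ independently and uniformly from $[n]$, and sets
\begin{equation}\label{sgd}
\bw^{(t)}=\bw^{(t-1)}-\frac1{\sigma t}\big(g_t+\sigma\bw^{(t-1)}\big)=-\frac1{\sigma t}\sum_{r\le t}g_r,
\qquad g_t\in\partial\ell(\bw^{(t-1)};z_{i_t}).
\end{equation}
A \emph{rule} selects $g_t$ as a measurable function of $z_{i_1},\ldots,z_{i_t}$. Any fixed choice of subgradients is a rule. We study
\[
\ecal(n,T,c)=\sup\ \frac{\sigma}{L^2\kappa^2}\Big(\ebb F(\bw^{(T)})-F(\bw^*)\Big),
\]
where the supremum is over all rules and all problems satisfying Assumption \ref{ass}. Throughout, $n,c\ge2$, $T\ge n$, and $k=T/n$ is the number of passes. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. All proofs are in the Appendix.

\subsection{Main Results}

We begin with a bound for any approximate minimizer. The exact minimizer is at distance $O(1/\sqrt n)$ from $\bw^*$, and uniform convergence charges for $c$ along that whole distance. Our bound charges the full $\sqrt{\log c}$ only for the distance to $\bw_S$.

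\begin{theorem}[Risk bound for approximate RRM]\label{thm:approx}
Under Assumption \ref{ass}, let $\hat\bw$ be a possibly randomized function of $S$. Put $\opt=\ebb[F_S(\hat\bw)-F_S(\bw_S)]$ and $\Delta^2=\ebb\|\hat\bw-\bw_S\|^2$. Then
\[
\ebb F(\hat\bw)-F(\bw^*)\lesssim \opt+L\kappa\Delta\sqrt{\frac{\log c}{n}}+\frac{L^2\kappa^2\sqrt{\log\min\{n,c\}}}{n\sigma}.
\]
\end{theorem}

For SGD there is a second bound, free of $c$, which exploits the examples that have not yet been drawn.

\begin{theorem}[Upper bound for SGD]\label{thm:upper}
We have
\[
\ecal(n,T,c)\lesssim\frac1T\min\Big\{e^k\log n,\ \log n+\sqrt{k\log c}+k\sqrt{\log\min\{n,c\}}\Big\}.
\]
\end{theorem}

Our main result shows that both the exponential growth in $k$ and the term $\sqrt{k\log c}$ occur.

\begin{theorem}[Lower bound for SGD]\label{thm:lower}
For each $\zeta\in(0,1)$ there is $a_\zeta>0$ with the following property. Let $n^2\le c\le\exp(n^{1-\zeta})$, $T\ge n$ and $L,\kappa,\sigma>0$. There is a problem with a single input point that satisfies Assumption \ref{ass} and on which, for every rule,
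\[
\ebb F(\bw^{(T)})-F(\bw^*)\ge a_\zeta\frac{L^2\kappa^2}{\sigma T}\min\Big\{e^k\log n,\ \log n+\sqrt{k\log c}+k\Big\}.
\]
\end{theorem}

The construction has three parts. A \emph{pump} uses $O(M^2)$ steps to raise one score by $M$ step lengths. Two \emph{memories} use pumps to record which examples have been seen, about $\log c$ examples per raised score. Finally, a \emph{switch} turns on a loss that spares the recorded examples. The difficulty is that unseen training examples keep arriving and push the switch back. They arrive at rate $e^{-k}$, so a single score can be raised by only about $e^k$ step lengths. The switch therefore combines about $\log n$ scores, each raised on its own time scale.

\begin{remark}
The two bounds differ only in the factor $\sqrt{\log n}$ on the last term. In the range of Theorem \ref{thm:lower}, they agree up to constants depending on $\zeta$ whenever $k\le\max\{\log c/\log n,\sqrt{\log n}\}$. The hard problem depends on $T$. Our upper bounds hold in expectation, whereas those of \citet{wu2021} hold with high probability. Since their tails can be integrated, our lower bounds limit their statement as well.
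\end{remark}

The next result gives the best factor in a guarantee that holds for all $T\ge n$.

\begin{corollary}[Worst stopping time]\label{cor}
If $n$ is large enough and $\log^3n\le\log c\le n$, then
\[
\sup_{T\ge n}\ecal(n,T,c)\asymp\frac1n\sqrt{\frac{\log c}{\log\log c}},
\]
and this order is attained after $\Theta(\log\log c)$ passes.
\end{corollary}

\begin{remark}
Early stopping thus has a statistical benefit in addition to the computational one. After a constant number of passes the risk is $O(\log n/n)$ for every $c$, and further passes can make it much larger. On the other hand, in the range of Theorem \ref{thm:lower}, the last iterate needs $\Omega(\log c)$ passes before it can guarantee the rate $O(1/n)$ of exact RRM. Table \ref{tab} compares the bounds.
\end{remark}

\begin{table}[htbp]
\centering\small
\caption{Excess regularized risk of SGD for $L=\kappa=\sigma=1$ and $\log^3n\le\log c\le n^{0.99}$.\label{tab}}
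\begin{tabular}{|c|c|c|c|}\hline
Passes $k$ & \citet{wu2021} & Stability of RRM & This work\\\hline
$\Theta(1)$ & $\log^3(nc)/n$ & $1/\sqrt T$ & $\Theta(\log n/n)$\\\hline
$1\le k\le\frac16\log\log c$ & $\log^3(nc)/n$ & $1/\sqrt T$ & $\Theta(e^k\log n/T)$\\\hline
$\log\log c\le k\le\log c/\log n$ & $\log^3(nc)/n$ & $1/\sqrt T$ & $\Theta\big(\sqrt{\log c/(nT)}\big)$\\\hline
$k\ge\log c$ & $\log^3(nc)/n$ & $1/n+1/\sqrt T$ & $\Omega(1/n)$, $O(\sqrt{\log n}/n)$\\\hline
\end{tabular}
\end{table}

\section{Applications}

\subsection{Multi-class classification}

\begin{example}[Multi-class SVM, multinomial logistic regression and top-$k$ SVM]
These losses satisfy Assumption \ref{ass} with $L=2$ \citep{lei2019}. By Theorem \ref{thm:upper}, a constant number of passes gives expected excess risk $O(\kappa^2\log n/(n\sigma))$ for any number of classes. If $\log c\le\log^2n$, the same bound holds for every $T\ge n$.
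\end{example}

\subsection{Multi-label classification}

The loss in Theorem \ref{thm:lower} is built for the purpose. We now show that a standard loss also produces the term $\sqrt{k\log c}$.

\begin{example}[Subset loss]
For $y\in\{-1,+1\}^c$ and $\phi(x)=x$, let
\begin{equation}\label{subset}
\ell(\bw;z)=\max_{j\in[c]}\big(1-y^{(j)}\langle\bw_j,x\rangle\big)_+ .
\end{equation}
Assumption \ref{ass} holds with $L=1$. SGD updates the labels of smallest margin $y^{(j)}\langle\bw_j,x\rangle$. If several labels tie, the rule decides how the update is shared among them.
\end{example}

\begin{theorem}[Lower bound for the subset loss]\label{thm:subset}
There is an absolute constant $C_0$ with the following property. Let $c\ge C_0$, $n\ge\log c$, $C_0\log\log c\le k\le\log c$ and $\kappa,\sigma>0$. For the loss \eqref{subset} there are a distribution with $\|x\|\le\kappa$ and a rule such that every convex combination $\bar\bw$ of $\{\bw^{(t)}:T/2\le t\le T\}$ satisfies
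\[
\ebb F(\bar\bw)-F(\bw^*)\gtrsim\frac{\kappa^2}{\sigma}\sqrt{\frac{\log c}{nT}} .
\]
\end{theorem}

\begin{remark}
Here $c$ may be fixed while $n$ grows. The average of the last half of the iterates has optimization error $O(\kappa^2/(\sigma T))$ \citep[Theorem 5]{rakhlin2012}. Since $\Delta^2\le2\,\opt/\sigma$, Theorem \ref{thm:approx} bounds its excess risk by $O(\kappa^2\sqrt{\log c}/(n\sigma))$ for all $T\ge n$. Theorem \ref{thm:subset} shows that the factor $\sqrt{\log c}$ cannot be reduced below $\sqrt{\log c/\log\log c}$.
\end{remark}

\section{Conclusion}

The output dimension affects regularized SGD although it does not affect the worst-case expected risk of the minimizer that SGD approaches. The effect is absent at first, grows exponentially with the number of passes, and then decays like $\sqrt{\log c/(nT)}$.

We have not determined whether the factor $\sqrt{\log\min\{n,c\}}$ in Theorem \ref{thm:upper} is needed after many passes. It would also be useful to know whether a lower bound like Theorem \ref{thm:subset} holds for the multi-class SVM, or under random tie-breaking.

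\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\section{Proofs}

Replace $\bw$ by $\sigma\bw/(L\kappa)$, $\phi$ by $\phi/\kappa$, and $\psi(\cdot,y)$ by $t\mapsto\frac{\sigma}{L^2\kappa^2}\psi(L\kappa^2t/\sigma,y)$. This reversible change gives $L=\kappa=\sigma=1$, maps SGD runs to SGD runs, and multiplies $F$ and $F_S$ by $\sigma/(L\kappa)^2$. We use this normalization in Sections \ref{sec:approx} and \ref{sec:upper}.

The loss is then $1$-Lipschitz in $\|\cdot\|$, so $\bw^*$, $\bw_S$ and all iterates lie in the unit ball. If $S$ and $S'$ differ in one example, strong convexity gives
\[
\|\bw_S-\bw_{S'}\|^2\le F_S(\bw_{S'})-F_S(\bw_S)+F_{S'}(\bw_S)-F_{S'}(\bw_{S'})\le\tfrac2n\|\bw_S-\bw_{S'}\|.
\]
Together with the usual exchange of one training and one test example \citep{bousquet2002}, this yields
\begin{equation}\label{stab}
\|\bw_S-\bw_{S'}\|\le2/n,\qquad \ebb F(\bw_S)-F(\bw^*)\le2/n .
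\end{equation}

\subsection{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

Following \citet{carmon2023}, we pass to a Bregman divergence. For Lipschitz convex integrands on a separable space, each subgradient of the expectation is the expectation of a measurable selection of subgradients \citep[Theorem 2.7.2]{clarke1983}. Hence there are $g_z\in\partial\ell(\bw^*;z)$ with $\ebb g_Z=-\bw^*$. Define
\[
D(\bw;z)=\ell(\bw;z)-\ell(\bw^*;z)-\langle g_z,\bw-\bw^*\rangle\ge0 .
\]
The subgradient inequality at $\bw^*\pm\bv$ gives $|\langle g_z,\bv\rangle|\le\|h^{\bv}(x)\|_\infty$. So $D(\cdot;z)$ is $2$-Lipschitz w.r.t.\ the infinity norm of the scores.

\begin{lemma}\label{lem:breg}
For $\hat\bw$ as in Theorem \ref{thm:approx},
\[
\frac1n\sum_{i=1}^n\ebb D(\hat\bw;z_i)\le\opt+\frac1n,\qquad
\ebb F(\hat\bw)-F(\bw^*)\le\ebb D(\hat\bw;Z)+2\Big(\opt+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
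Let $\xi=\bw^*+\frac1n\sum_ig_{z_i}$, so that $\ebb\|\xi\|^2\le1/n$. Expanding the definitions gives
\begin{align*}
F(\bw)-F(\bw^*)&=\ebb_ZD(\bw;Z)+\tfrac12\|\bw-\bw^*\|^2,\\
F_S(\bw)-F_S(\bw^*)&=\tfrac1n\textstyle\sum_iD(\bw;z_i)+\langle\xi,\bw-\bw^*\rangle+\tfrac12\|\bw-\bw^*\|^2 .
\end{align*}
The inner product is at least $-\|\xi\|^2-\frac14\|\bw-\bw^*\|^2$, and $F_S(\bw^*)\ge F_S(\bw_S)$. Therefore
$\frac1n\sum_i\ebb D(\hat\bw;z_i)+\frac14\ebb\|\hat\bw-\bw^*\|^2\le\opt+1/n$. Both claims follow.
\end{proof}

We use two standard inequalities on the uniform cube \citep[Chapters 3--5]{boucheron2013}. Let $\epsilon^i$ be $\epsilon$ with its $i$-th sign flipped, and let $I(f)=\sum_i\ebb\|f(\epsilon)-f(\epsilon^i)\|^2$. The Poincar\'e inequality states that $\ebb\|f-\ebb f\|^2\le I(f)/4$ for Hilbert-valued $f$. The logarithmic Sobolev inequality states that $\mathrm{Ent}(f^2)\le I(f)/2$ for real $f$. By the duality formula for entropy, it implies that for every real function $U$,
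\begin{equation}\label{lsi}
\ebb[f^2U]\le I(f)/2+\ebb[f^2]\log\ebb e^U .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Draw $2n$ independent examples $\tilde S=(z_{i,s})_{i\in[n],s=\pm1}$ and independent uniform signs $\epsilon$. Let $S=(z_{i,\epsilon_i})_i$. Fix $\gamma\ge1/n$. We first work conditionally on $\tilde S$ and build an approximation of $\hat\bw$ with small Shannon entropy.

\emph{Step 1: rounding.} We use the perceptron argument of \citet{zhang2002}. Given $v\in\hcal$, start from $\tilde v=0$. While some input $x$ of $\tilde S$ has $|\langle v-\tilde v,\phi(x)\rangle|>\gamma$, add $\pm\gamma\phi(x)$ to $\tilde v$, with the sign of this inner product. Each step lowers $\|v-\tilde v\|^2$ by at least $\gamma^2$. So the final $\tilde v$ is described by $4n$ nonnegative integers with sum at most $\|v\|^2/\gamma^2$.

Among random vectors of nonnegative integers with a given expected sum, independent geometric coordinates maximize the entropy. Hence a vector of $4nm$ such integers with expected sum at most $n\nu$ has entropy at most
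\begin{equation}\label{ent}
n\nu\big(1+\log(1+4m/\nu)\big)\le n\big(\nu\log(4em)+\omega(\nu)\big),\qquad \omega(\nu):=\nu\log(1+1/\nu).
\end{equation}
The function $\omega$ is increasing and concave.

\emph{Step 2: the components of $\bw_S$ that fluctuate.} Let $\bv=\bw_S-\ebb_\epsilon\bw_S$ and $I_j=I(\bv_j)$. By \eqref{stab}, $\sum_jI_j\le4/n$. Also $\ebb\|\bv_j\|^2\le I_j/4$. Let $A=\{j:\|\bv_j\|>\gamma\}$ and $p_j=\pbb(j\in A)$, so that $\gamma^2p_j\le I_j/4$.

If $p_j>0$, apply \eqref{lsi} to $f=\|\bv_j\|$ and $U=\ibb[j\in A]\log(1/p_j)$. Since $I(f)\le I_j$ and $\ebb e^U\le2$, we get $\gamma^2p_j\log(1/p_j)\le3I_j/4$. The entropy of $A$ is therefore at most
\[
\sum_j\big(p_j\log(1/p_j)+p_j\big)\le\frac4{n\gamma^2},
\]
whatever the value of $c$. Moreover, $\|\bv\|\le2$ implies $|A|\le\bar c:=\min\{c,4n^2\}$.

\emph{Step 3: the approximation.} Round the components of $\bv$ in $A$ and replace the others by zero. Round all components of $\hat\bw-\bw_S$. Let $\tilde\bw$ be the sum of these two results and $\ebb_\epsilon\bw_S$. On $\tilde S$, the scores of $\tilde\bw$ and $\hat\bw$ differ by at most $2\gamma$, so their values of $D$ differ by at most $4\gamma$.

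The model $\tilde\bw$ is determined by $A$, a vector of $4n\bar c$ integers and a vector of $4nc$ integers. Apply \eqref{ent} to both vectors and average over $\tilde S$ using concavity. With $\nu_1=(n\gamma)^{-2}$ and $\nu_2=\Delta^2/(n\gamma^2)$, the conditional entropy $H_\gamma$ of $\tilde\bw$ given $\tilde S$ satisfies
\[
\frac{H_\gamma}n\le\nu_1\big(4+\log(4e\bar c)\big)+\nu_2\log(4ec)+\omega(\nu_1)+\omega(\nu_2)
\le\frac{\gamma_0^2}{\gamma^2}+2\omega\Big(\frac{\gamma_0^2}{\gamma^2}\Big),
\]
where
\[
\gamma_0^2=\frac{4+\log(4e\bar c)}{n^2}+\frac{\Delta^2\log(4ec)}n .
\]
In particular $\gamma_0\ge1/n$ and $\int_{\gamma_0}^\infty(H_\gamma/n)\,d\gamma\lesssim\gamma_0$.

\emph{Step 4: from training to test.} This is the conditional mutual information argument of \citet{steinke2020}. Put $u_{i,s}=\ibb[D(\tilde\bw;z_{i,s})>5\gamma]$. For any fixed values $u_{i,s}\in\{0,1\}$ we have
\[
\ebb_\epsilon\exp\Big(\frac13\sum_i(u_{i,-\epsilon_i}-2u_{i,\epsilon_i})\Big)\le1,
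\]
because $e^{1/3}+e^{-2/3}\le2$. The Donsker--Varadhan inequality thus bounds $\ebb\sum_i(u_{i,-\epsilon_i}-2u_{i,\epsilon_i})$ by three times the mutual information of $\tilde\bw$ and $\epsilon$ given $\tilde S$. This is at most $3H_\gamma$. Hence
\[
\pbb\big(D(\hat\bw;Z)>9\gamma\big)\le\frac2n\sum_i\pbb\big(D(\hat\bw;z_i)>\gamma\big)+\frac{3H_\gamma}n .
\]
Integrating over $\gamma\ge\gamma_0$ gives $\ebb D(\hat\bw;Z)\lesssim\gamma_0+\frac1n\sum_i\ebb D(\hat\bw;z_i)$. Lemma \ref{lem:breg} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We need the following optimization bounds, from \citet[Lemma 1]{rakhlin2012} and \citet[Theorem 1]{shamir2013}.

\begin{lemma}\label{lem:opt}
Run $T$ steps of SGD with step sizes $1/t$ on a $1$-strongly convex function. Suppose that each stochastic gradient has norm at most $G$, and that its conditional mean given the past is a subgradient. Then the last iterate has expected squared distance at most $4G^2/T$ from the minimizer and expected suboptimality at most $17G^2(1+\log T)/T$.
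\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For every sample and every rule, Lemma \ref{lem:opt} applies to $F_S$ with $G=2$. Thus $\Delta^2\le16/T$ and
\[
\opt\le\varepsilon_T:=68(1+\log T)/T\lesssim(\log n+k)/T.
\]
Theorem \ref{thm:approx} now gives the second expression in the minimum.

For the first, run the same rule for $T$ steps on a sample of size $n+1$, and call the result $\bw'$. By symmetry and Lemma \ref{lem:breg}, $\ebb D(\bw';z_{n+1})\le\varepsilon_T+1/n$. The index $n+1$ is never drawn with probability $(1+1/n)^{-T}\ge e^{-k}$. Conditionally on this event, $(\bw',z_{n+1})$ has the law of $(\bw^{(T)},Z)$. Since $D\ge0$, we obtain
\[
\ebb D(\bw^{(T)};Z)\le e^k(\varepsilon_T+1/n).
\]
Lemma \ref{lem:breg} gives $\ecal\lesssim e^k(\log n+k)/T$, which suffices if $k\le\log n$.

If $k>\log n$, we use \eqref{stab} and the fact that $F$ is $2$-Lipschitz on the unit ball. They give $\ecal\le2/n+2\Delta\le(2k+8\sqrt{kn})/T\lesssim e^k/T$.
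\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We take $\hcal=\rbb$, $\phi\equiv1$ and $\sigma=1$, so a model is its own score vector. The first lemma allows us to choose the subgradients ourselves. It is a version of the reduction of \citet{livni2024}, also used by \citet{vansover2025}, adapted to \eqref{sgd} and to the infinity norm.

\begin{lemma}\label{lem:ties}
Let $\rho$ be supported on a finite set $\zcal$, and let $c'<c$. For $z\in\zcal$, let $\psi_z:\rbb^{c'}\to\rbb_+$ be convex, positively homogeneous and $7$-Lipschitz w.r.t.\ $\|\cdot\|_\infty$. Let $\theta_0=0$ and $\theta_t=\theta_{t-1}-g_t$, where $g_t\in\partial\psi_{z_{i_t}}(\theta_{t-1})$ is a function of $z_{i_1},\ldots,z_{i_t}$. For every $\delta_0>0$ there is a problem with $c$ outputs and $L=8$ on which every rule satisfies
\[
\ebb F(\bw^{(T)})-F(\bw^*)\ge\ebb\psi_Z(\theta_T)/T-\delta_0 .
\]
\end{lemma}

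\begin{proof}
We record the history in one further coordinate $u$. Any remaining coordinates are unused. Choose distinct rationals $\xi_z\in(0,1)$ and a transcendental $\delta\in(0,\min\{\delta_0,1/2\})$. Let $\chi_z(u)=\frac\delta2(u-\xi_z)^2$. After a history $h=(z^1,\ldots,z^t)$, the recursion \eqref{sgd} for the losses $\chi_z$ is at
\[
u_h=\sum_{r=1}^t\frac{\delta\xi_{z^r}}r\prod_{i=r+1}^t\Big(1-\frac{1+\delta}i\Big).
\]
Induction in \eqref{sgd} gives $|u_h|\le2\delta\le1$, so $|\chi_z'(u_h)|\le1$. The $r$-th summand is $\xi_{z^r}$ times a rational polynomial in $\delta$ of degree exactly $t-r+1$. The sum, as a polynomial, therefore determines $t$ and then every $\xi_{z^r}$. Since $\delta$ is transcendental, $h\mapsto u_h$ is injective and $\chi_z(u_h)>0$.

Let $\theta_h$ be the state after history $h$. Let $g_{h,z}\in\partial\psi_z(\theta_h)$ be the subgradient chosen if $z$ comes next, with an arbitrary choice if $|h|=T$. Define the loss of $(\theta,u)$ on $z$ as
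\[
\max\Big\{0,\ \max_{|h|\le T}\big[\langle g_{h,z},\theta\rangle+\chi_z(u_h)+\chi_z'(u_h)(u-u_h)\big]\Big\}.
\]
It is convex, nonnegative and $8$-Lipschitz w.r.t.\ $\|\cdot\|_\infty$.

By homogeneity, $\langle g_{h',z},\theta\rangle\le\psi_z(\theta)$ for all $\theta$, with equality at nonnegative multiples of $\theta_{h'}$. By strict convexity, the tangent of $\chi_z$ at $u_{h'}$ lies strictly below $\chi_z$ at $u_h$ unless $h'=h$. So at the point $(\theta_h/|h|,u_h)$, read as $0$ for the empty history, the piece $h$ is the only active one. The loss is differentiable there, with gradient $(g_{h,z},\chi_z'(u_h))$ and value at least $\psi_z(\theta_h/|h|)$.

By induction, every rule visits this point after history $h$. Finally, $F(\bw^*)\le F(0)\le\delta/2$.
\end{proof}

\paragraph{Pumps.}
A pump $p$ consists of its own coordinate $a_p$ of $\theta$ and a linear form $\lambda_p$ that involves none of the coordinates $a_{p'}$. Given a finite family of pumps, let
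\[
P(\theta)=\max\Big\{0,\ \max_p\big(|a_p|-\lambda_p(\theta)\big)\Big\}.
\]
A pump is \emph{at rest} if $a_p=0$ and $\lambda_p\ge0$. When all pumps are at rest and no run is scheduled, we use the subgradient $0\in\partial P$.

A \emph{run} of $p$ starts from $a_p=\lambda_p=0$. With $e$ the unit vector of the coordinate $a_p$, it uses the following vectors:
\begin{itemize}
\item $\frac12e-\nabla\lambda_p$ at the first step;
\item $\mathrm{sgn}(a_p)e-\nabla\lambda_p$ at each later step at which $\lambda_p<\frac12$;
\item $\frac12(\mathrm{sgn}(a_p)e-\nabla\lambda_p)$ at one closing step, taken when $\lambda_p=\frac12$.
\end{itemize}
Thus $a_p$ alternates between $-\frac12$ and $\frac12$, and the closing step returns it to $0$. If all other pumps are at rest, then $P=|a_p|-\lambda_p$ at each of these steps, and $P=0$ at the closing step. So all three vectors are subgradients of $P$.

\paragraph{The switch.}
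Fix integers $J,Q\ge1$, and put
\[
M=JQ,\qquad H_l=2^lQ,\qquad \tau_l=4H_l^2 .
\]
For each $l\in[J]$ take a coordinate $s_l$ and a pump with $\lambda_l=s_l/(2H_l)$. The run of this pump is scheduled to start at step $T-\tau_l+1$. Let
\[
\Phi(\theta)=\sum_{l=1}^J2^{-l}(s_l)_+,
\]
and let $\Phi'$ be its subgradient with entries $2^{-l}\ibb[s_l>0]$.

\begin{lemma}\label{lem:switch}
Let $\tau_J\le T$, and suppose that $a_l=s_l=0$ for all $l\in[J]$ after step $T-\tau_J$. Some of the remaining steps are \emph{marked}. Suppose that these coordinates change only through the scheduled runs, except that a marked step may also subtract $\Phi'$. Let $N(r)$ count the marked steps among the last $r$ steps, and let
\[
\acal=\{N(r)\le r/(16Q)\text{ for all }r\le\tau_J\}.
\]
\begin{enumerate}
\item On $\acal$, the runs do not overlap, each of these pumps is at rest outside its run, $\Phi\le2M$ throughout, and $\Phi(\theta_T)\ge3M/4$.
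\item If the marks are conditionally i.i.d.\ and each has probability at most $1/(128Q)$, then $\pbb(\acal)\ge7/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Until its run starts, $s_l=0$ and $\Phi'$ does not move it. On $\acal$, marked steps subsequently lower $s_l$ by at most $2^{-l}\tau_l/(16Q)=H_l/4$ in total.

Each step of the run before the closing one raises $s_l$ by $1/(2H_l)$. The decrement $2^{-l}$ is an integer multiple of this amount. So $s_l$ cannot jump over $H_l$, and it reaches $H_l$ within $\frac52H_l^2$ steps. The run therefore lasts at most $\frac52H_l^2+1\le3H_l^2=\tau_l-\tau_{l-1}$ steps. Afterwards $s_l\ge3H_l/4$, and at all times $s_l\le2H_l$. Since $2^{-l}H_l=Q$, the first claim follows.

For the second claim, $N(r)/r$ is a nonnegative reversed martingale with mean at most $1/(128Q)$. Doob's maximal inequality gives $\pbb(\acal^c)\le16Q/(128Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
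Put $\Gamma=\min\{e^k\log n,\sqrt{k\log c}\}$. The minimum in the theorem is at most $k+\log n+\Gamma$. So it suffices to give three problems with excess risks of order $k/T$, $\log n/T$ and $\Gamma/T$.

\emph{The term $k/T$.} Use one coordinate, uniform labels $y=\pm1$ and the loss $(2+yw)_+$. Then $w^{(T)}=-\frac1T\sum_ty_{i_t}$, and $F(w)=2+w^2/2$ on $[-1,1]$. By Jensen's inequality given $S$, the excess risk is at least $\frac12\ebb(\frac1n\sum_iy_i)^2=1/(2n)$.

If $n$ is bounded in terms of $\zeta$, then so is $(\log n+\Gamma)/k$, and we are done. From now on $n$ is sufficiently large in terms of $\zeta$.

\emph{The term $\log n/T$.} Take $Q=1$, $J=\lfloor\log_4n\rfloor-1$ and $\psi_y=P+y\Phi$, where $y\in\{0,1\}$ has mean $1/128$. Mark the steps with $y_{i_t}=1$. These marks are i.i.d.\ given $S$. On $\acal$, the scheduled vectors plus $y_{i_t}\Phi'$ are subgradients of $\psi_{y_{i_t}}$.

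Here and below, we follow the prescription as long as it is defined and gives a subgradient, and choose arbitrary subgradients afterwards. Lemma \ref{lem:switch} gives $\ebb\psi_Z(\theta_T)\ge\frac78\cdot\frac1{128}\cdot\frac34J$, and Lemma \ref{lem:ties} applies.

\emph{The term $\Gamma/T$.} By the previous case we may assume $\Gamma\ge400\log n$. We proceed in five steps.

\emph{Step 1: parameters.} Let
\begin{gather*}
J=\Big\lfloor\frac\zeta4\log n\Big\rfloor,\qquad Q=\Big\lfloor\frac\Gamma{400\log n}\Big\rfloor,\qquad d=\Big\lfloor\frac{\log c}4\Big\rfloor,\qquad K=4^d,\\
B_1=\lceil32n/d\rceil,\qquad B_2=\max\big\{\lceil32ne^{-k/4}/d\rceil,\,4^{J+2}\big\},\\
t_1=\lceil T/4\rceil,\qquad t_2=T-18B_2M^2 .
\end{gather*}
Then $\zeta\Gamma/6400\le M\le\Gamma/1600$, so $M^2\le10^{-6}k\log c$. Since $4^J\le n^{\zeta/2}$ and $\log c\le n^{1-\zeta}$, we have
\[
4^{J+2}\le B_2\le B_1\le264n/\log c .
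\]
It follows that $35B_1M^2\le T/100$ and $\tau_J\le B_2M^2$. Consequently,
\begin{equation}\label{times}
t_1+17B_1M^2\le t_2,\qquad t_2+17B_2M^2\le T-\tau_J,\qquad t_2\ge T/2 .
\end{equation}
We also claim that
\begin{equation}\label{rare}
Qe^{-t_2/n}\le1/128 .
\end{equation}
If $k\le2\log n$, then
\[
T-t_2\le18\cdot10^{-6}\big(256ke^{-k/4}n+17kn^{1-\zeta/2}\big)\le n.
\]
Together with $Q\le e^k/400$, this gives $Qe^{-t_2/n}\le e/400<1/128$. If $k>2\log n$, then $Q\le\sqrt{kn}/400\le\sqrt k\,e^{k/4}/400$ and $e^{-t_2/n}\le e^{-k/2}$, which again gives \eqref{rare}.

\emph{Step 2: the loss.} Besides the switch there are two memories, indexed by $m\in\{1,2\}$. Memory $m$ has $B_m$ blocks. Its block $j$ has coordinates $\beta_{mj}$ and $\alpha_{mjv}$ for $v\in\{0,\ldots,K\}$. For each such $v$ there is a pump with
\[
\lambda_{mjv}=(\alpha_{mjv}+\beta_{mj})/(8M).
\]
An example is $z=(j_1,j_2,Y_1,Y_2)$. Its four entries are independent, $j_m$ is uniform in $[B_m]$, and $Y_m$ is a uniform subset of $[K]=\{1,\ldots,K\}$. Define
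\[
\mu_{m,z}=\max\Big\{0,\max_{v\in Y_m}\alpha_{mj_mv}\Big\}-\beta_{mj_m},\qquad
U_z=(\Phi+\mu_{1,z}+\mu_{2,z})_+,\qquad \psi_z=P+U_z .
\]
Both $P$ and $U_z$ are nonnegative, convex and positively homogeneous. Their Lipschitz constants w.r.t.\ $\|\cdot\|_\infty$ are at most $2$ and $5$. The number of coordinates is $2J+(B_1+B_2)(2K+3)$. This is less than $c$, because $n\le\sqrt c$ and $K\le c^{0.35}$.

\emph{Step 3: writing the memories.} Let $\mathcal L_1$ be the set of examples drawn up to step $t_1$. Let $\mathcal L_2$ be the set of other examples drawn up to step $t_2$. After step $t_m$, choose for every block $j$ the smallest $v(m,j)\in[K]$ that lies outside $Y_m$ for all examples of $\mathcal L_m$ with $j_m=j$. If there is none, put $v(m,j)=0$.

Then run the pumps $(m,j,v(m,j))$, $j\in[B_m]$, one after another. Each run takes $16M^2+1$ steps and ends with
\[
\alpha_{mjv(m,j)}=\beta_{mj}=R:=2M+1/(16M).
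\]
The other coordinates $\alpha_{mjv}$ stay zero, and the other pumps stay at rest. By \eqref{times}, the first memory is complete by step $t_2$ and the second by step $T-\tau_J$. Up to that step we have $\Phi=0$ and $\mu_{m,z}\le0$. Hence $U_z=0$, and we use $0\in\partial U_z$.

Call $z$ \emph{caught} if $v(m,j_m)\in Y_m$ for both $m$. By construction, no example drawn up to step $t_2$ is caught. Let $\pi_m$ be the fraction of blocks of memory $m$ with $v(m,j)\ne0$. Given the history, a fresh example is caught with probability $\pi_1\pi_2/4$.

To estimate $\pi_m$, let $I_1=[n]$, and let $I_2$ be the set of indices not drawn up to step $t_1$. These sets are independent of $S$, and $\mathcal L_m\subseteq\{z_i:i\in I_m\}$. Since $\ebb|I_2|\le ne^{-k/4}$, a given block of memory $m$ contains on average at most $d/32$ examples with index in $I_m$. So it contains more than $d$ of them with probability at most $1/32$. Given that it contains at most $d$, the probability that their sets $Y_m$ cover $[K]$ is at most $(1-2^{-d})^K\le e^{-4}$. Therefore
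\begin{equation}\label{valid}
\ebb(1-\pi_m)\le1/16,\qquad m=1,2 .
\end{equation}

\emph{Step 4: turning on the switch.} During the last $\tau_J$ steps we perform the scheduled runs of the switch. For the term $U_z$ we use the vector $0$, unless $z$ is caught and $U_z>0$. In that case we call the step \emph{active} and use
\begin{equation}\label{push}
\Phi'+\sum_{m=1}^2\nabla\big(\alpha_{mj_mv(m,j_m)}-\beta_{mj_m}\big).
\end{equation}
Mark the steps whose index was not drawn up to step $t_2$. Every active step is marked. Given $i_1,\ldots,i_{t_2}$ the marks are i.i.d., and each has probability $(1-1/n)^{t_2}\le e^{-t_2/n}$. By \eqref{rare}, both parts of Lemma \ref{lem:switch} apply.

We check that on $\acal$ these choices are subgradients. Let $N_{mj}$ count the active steps so far with $j_m=j$. Then
\[
\alpha_{mjv(m,j)}=R-N_{mj},\qquad \beta_{mj}=R+N_{mj}.
\]
So all memory pumps stay at rest, which justifies the choices for $P$. Also $\mu_{m,z}\le0$ for all $z$.

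Suppose that $U_z>0$. Since $\Phi\le2M$, we have $\mu_{m,z}>-2M>-\beta_{mj_m}$ for both $m$. Hence $v(m,j_m)\in Y_m$ and $\alpha_{mj_mv(m,j_m)}>0$. So $z$ is caught, and \eqref{push} is a subgradient of $U_z$. If instead $U_z=0$, then $0$ is a subgradient. All our choices depend only on the examples drawn so far.

\emph{Step 5: the risk.} On $\acal$, the final state satisfies
\[
\psi_z(\theta_T)\ge U_z(\theta_T)\ge\tfrac34M\,\ibb[z\text{ is caught}]-2N_{1j_1}-2N_{2j_2}.
\]
Moreover, the average of $N_{mj}$ over $j$ is at most $N(\tau_J)/B_m\le Q/64\le M/64$. By \eqref{valid} and Lemma \ref{lem:switch},
\[
\ebb[\ibb_{\acal}\pi_1\pi_2]\ge1-\tfrac18-\tfrac2{16}=\tfrac34.
\]
Since $\psi_z\ge0$ outside $\acal$ as well, we conclude that
\[
\ebb\psi_Z(\theta_T)\ge\frac34M\cdot\frac14\cdot\frac34-\frac M{16}=\frac{5M}{64}\gtrsim\zeta\Gamma .
\]
Lemma \ref{lem:ties} and rescaling complete the proof.
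\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Write $\Lambda=\log c$, so that $\log n\le\Lambda^{1/3}$. If $k\le\frac1{12}\log\Lambda$, the first expression in Theorem \ref{thm:upper} gives $\ecal\lesssim\Lambda^{5/12}/n$. Otherwise the second gives $\ecal\lesssim(\Lambda^{1/3}+\sqrt{\Lambda/\log\Lambda})/n$. Both are $O(n^{-1}\sqrt{\Lambda/\log\Lambda})$.

For the lower bound, apply Theorem \ref{thm:subset} with $k=\lceil C_0\log\Lambda\rceil$. If $\Lambda\le n^{1-\zeta}$, Theorem \ref{thm:lower} with $k=\lceil\log\Lambda\rceil$ gives the same order for every rule.
\end{proof}

\subsection{Proof of Theorem \ref{thm:subset}}

\begin{proof}
Let
\[
m=\lfloor\tfrac18\log c\rfloor,\qquad B=\lfloor n/m\rfloor,\qquad R=\lfloor km/400\rfloor,\qquad \gamma=(2R)^{-1/2}.
\]
For large $C_0$ we have $R\ge1$, $m\le n/B\le2m$ and $2^{8m}\le c/2$. Assign one label to each subset $A\subseteq[8m]$. The other labels, of which there are at least $c/2$, are \emph{spare} and have $y^{(j)}=+1$ in every example.

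\emph{The distribution.} The input space is an orthogonal sum of $B$ planes. An example picks a plane uniformly, with orthonormal basis $e,e'$ say, and then one of three types uniformly.
\begin{itemize}
\item The types $\pm$ have $x=\frac\kappa{\sqrt2}(e\pm\gamma e')$ and $y^{(A)}=\pm1$ for all $A$.
\item Type $0$ has $x=\frac\kappa{\sqrt2}(\gamma e+e')$ and a uniform tag $u\in[8m]$. It has $y^{(A)}=+1$ if $u\in A$, and $y^{(A)}=-1$ otherwise.
\end{itemize}
The three inputs have norm at most $\kappa$ and nonnegative inner products.

\emph{The rule.} Write $\theta_t=\sigma t\,\bw^{(t)}$. Different planes do not interact, so fix one. Whenever the smallest margin is at most zero, SGD may add $y^{(j)}x$ to any component $j$ of $\theta$ with smallest margin, or split the update among such components.

Up to step $t_1=\lfloor T/4\rfloor$, give each update to a spare label not yet used in this plane. Let $A$ be the set of tags seen in the plane by then. At the next example of type $+$, split the update equally between $A$ and an unused spare label. At all other steps, update $A$ if its margin is negative, and an unused spare label otherwise.

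Used spare labels have nonnegative margins, and untouched labels have margin zero. So these choices are subgradients as long as spare labels remain. If they run out, continue arbitrarily.

Suppose that no tag outside $A$ is drawn later. After its $r$-th update, the component $A$ of $\theta$ in this plane is
\[
\frac\kappa{\sqrt2}\Big(\frac{(-1)^{r+1}}2e+\gamma\big(r-\tfrac12\big)e'\Big).
\]
This follows by induction from its margins. In units of $\kappa^2/2$, they are $\pm(-1)^{r+1}/2+\gamma^2(r-\frac12)$ on the types $\pm$, and at least $\gamma(r-1)\ge0$ on tags in $A$. So $A$ is updated alternately by the types $+$ and $-$, and it stops changing after $R+1$ updates. Its margin on every tag outside $A$ is then at most $-\gamma R=-\sqrt{R/2}$ in the same units.

\emph{Good planes.} Call the plane good if the following hold:
\begin{enumerate}
\item[(a)] it contains at most $4m$ training examples, with at least $m/6$ of each type $\pm$;
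\item[(b)] all of them are drawn by step $t_1$;
\item[(c)] after step $t_1$ and by step $T/2$, its draws contain an alternating subsequence $+,-,+,\ldots$ of length $R+1$;
\item[(d)] fewer than $c/2$ steps fall in it.
\end{enumerate}
By Chebyshev's inequality, (a) fails with probability at most $25/m$. Condition on a sample satisfying (a). Then (b) fails with probability at most $4me^{1-k/4}$. The expected waiting time in (c) is at most $6(R+1)n/m\le0.03T$, so (c) fails with probability at most $0.12$. By Markov's inequality, (d) fails with probability at most $8mk/c$. For large $C_0$, the plane is thus good with probability at least $1/2$.

\emph{The risk.} In a good plane some label is untouched, so every example has loss at least $1$ at $\bar\bw$. With conditional probability at least $1/6$, a fresh example of this plane has a tag outside $A$. Its loss is then at least $1+\kappa^2\sqrt{R/2}/(2\sigma T)$.

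In an arbitrary plane that receives $N$ steps, the absolute margins of $\bar\bw$ sum to at most $2\kappa^2N/(\sigma T)$ over the $c$ labels. Every example there has loss at least $1-2\kappa^2N/(c\sigma T)$. The average of $N$ over the planes is $T/B\le2mk$. Since $F(\bw^*)\le F(0)=1$, we obtain
\[
\ebb F(\bar\bw)-F(\bw^*)\ge\frac{\kappa^2}{\sigma T}\Big(\frac{\sqrt{R/2}}{24}-\frac{4mk}c\Big)\gtrsim\frac{\kappa^2\sqrt{k\log c}}{\sigma T},
\]
where the last step uses $mk\le\log^2c$.
\end{proof}

\end{document}
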